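\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ws}{\hat{w}}
\newcommand{\ys}{\hat{y}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimally sparse quadrature rules via $\ell^p$-quasi-norm minimization in polylogarithmically many reweightings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a global, non-asymptotic analysis of the focal underdetermined system solver (\texttt{FOCUSS}) for the compression of quadrature rules, with no hypothesis on the data. The method is run for any fixed $0<p<1$, with non-negative weights, continuation in the regularization parameter and random perturbations far below the tolerance. Suppose that, for a given family of integrands, every full rule can be compressed to $m$ of its nodes with Euclidean error $\eps$, by any method and with weights of any sign. We prove that \texttt{FOCUSS} returns a positive rule with the same error and $O(m)$ nodes. With high probability it takes $O(\log N\,\log(N/\eps))$ reweightings, where $N$ is the size of the full rule and the data are normalized. For the maximum error over the training set the same holds with one logarithmic factor in the number of nodes.\\
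The proof rests on a determinant inequality: while the rule has too many nodes, the \texttt{FOCUSS} map is injective on each pattern of active nodes and expands a volume exponentially. Two examples show that $\ell^1$-norm minimization can keep all $N$ nodes when one suffices, and that the perturbations cannot be omitted.
\end{abstract}

{\bf Keywords: }Sparse quadrature rules, \texttt{FOCUSS} algorithm, iteratively reweighted least squares, non-convex optimization, parametrized integrals, hyper-reduction.

\section{Background and motivations}

This work concerns the repeated evaluation of the integrals
\begin{equation}\label{eq:int}
I_k(\mu)=\int_\Omega f_k(x;\mu)\,\mathrm{d}x,\qquad k=1,\dots,K,\quad \mu\in\mathcal D .
\end{equation}
An accurate \textit{full} quadrature rule with $N$ nodes is available, but it is too expensive for the online phase of a reduced order model. One looks for a \textit{sparse} rule that uses a few of the same nodes, has non-negative weights, and reproduces the full rule on a training set up to a tolerance $\eps$.

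Three kinds of methods are in use. Empirical cubature methods select nodes greedily and fit the weights by non-negative least squares \cite{AKJ,Farhat,HCF}. Linear programming methods minimize the $\ell^1$-norm of the weights \cite{RB,PY}. Manucci, Aguado and Borzacchiello \cite{MAB} pointed out that the $\ell^1$-norm is constant on positive rules that integrate constants exactly. They proposed to minimize the $\ell^p$-quasi-norm, $0<p<1$, with the \texttt{FOCUSS} algorithm \cite{GR,Rao}. In their experiments this gave the most accurate rules for a given number of nodes. Their analysis bounds the error of the output. It leaves open whether the number of nodes is close to the best possible, and how many iterations are needed.

The general theory of $\ell^p$-minimization does not answer these questions. Finding a global minimizer is strongly NP-hard, while approximate stationary points can be computed in polynomial time \cite{GJY}. Second-order conditions limit the support of a local minimizer \cite{CXY}, but a local minimizer may be far from optimal. The classical analysis of \texttt{FOCUSS} gives descent, convergence to fixed points and local rates \cite{GR,Rao}. Quantitative results for reweighted least squares, such as \cite{DDFG}, assume a null space property or a related condition, which cannot be expected here because neighbouring nodes give almost parallel columns. Random perturbations help to leave a saddle point \cite{Jin}, and logarithmic escape times for a randomized reweighting method were recently obtained in \cite{YH}. However, a trajectory may meet many saddle points, and for gradient descent from a random start this can cost exponential time \cite{Du}.

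More is known about which rules exist. Hayakawa, Oberhauser and Lyons \cite{HOL} constructed positive rules whose squared error is controlled by the tail $\sum_{j>n}\sigma_j^2$ of the squared singular values. Neumayer, Sch\"afer and Ullrich \cite[Theorem 1.4]{NSU} proved that $O(n)$ nodes with positive weights achieve $\frac1n\sum_{j>n}\sigma_j^2$, which is the best bound in terms of the singular values alone. These rules come from dedicated sampling and compression procedures, and the results say nothing about $\ell^p$-minimization.

We prove that \texttt{FOCUSS}, with the safeguards described in Section \ref{sec:alg}, is both fast and optimal, for every $0<p<1$.
\begin{enumerate}
\item For arbitrary linear constraints and a large class of convex losses, it reaches a prescribed sparsity in polylogarithmically many reweightings, with an explicit bound on the loss (Theorem \ref{thm:main}).
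\item For the Euclidean error it attains the spectral bound of \cite{NSU} up to a constant. Moreover, for \emph{each} family of integrands, it uses at most a constant times the number of nodes that the best compression method needs on the worst full rule (Theorem \ref{thm:two}).
\item For the maximum error the same comparison holds up to a logarithmic factor, and no singular value decomposition is needed (Theorem \ref{thm:inf}).
\end{enumerate}
To our knowledge these are the first bounds on the number of iterations and on the quality of the output of \texttt{FOCUSS} that hold for every matrix.

The proof does not examine stationary points. It bounds the volume of the set of starting points whose trajectories remain dense. Volume arguments were used near a single saddle point in \cite{Jin}, and volume expansion was used for multiplicative weights in games in \cite{CP}. The new ingredient is a lower bound for the Jacobian of the \texttt{FOCUSS} map which holds globally and telescopes along trajectories (Lemma \ref{lem:jac}).

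\section{Problem formulation}\label{sec:form}

We normalize $|\Omega|=1$. The full rule has nodes $x_1,\dots,x_N$, $N\ge2$, and its weights form a probability vector $w\in\R^N$. For a training set of $N^{\mathrm{train}}$ parameters put $M=KN^{\mathrm{train}}$. Let $A\in\R^{M\times N}$, $A\neq0$, be the matrix whose column $a_i$ lists the values of all training integrands at $x_i$. For $q\in\{2,\infty\}$ write $\bar a_q=\max_i\|a_i\|_q$. We seek a probability vector $\ws$ with few non-zero entries such that
\begin{equation}\label{eq:goal}
\|A(\ws-w)\|_q\le\eps .
\end{equation}
The passage to untrained parameters is as in \cite{PY,MAB}. Suppose that $\mu\mapsto f_k(\cdot\,;\mu)$ is $L_f$-Lipschitz in the maximum norm, and that every $\mu\in\mathcal D$ is within distance $\Delta$ of the training set. Comparing $\mu$ with its nearest training point, \eqref{eq:goal} gives
\begin{equation}\label{eq:lip}
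\max_k\,\sup_{\mu\in\mathcal D}|I_k^{\mathrm{full}}(\mu)-I_k^{\mathrm{sparse}}(\mu)|\le\eps+2L_f\Delta .
\end{equation}

We measure the number of nodes against the following benchmark. The \textit{compression number} $n_q(\eps)$ of $A$ is the least integer $m\ge1$ such that, for every probability vector $w'\in\R^N$, there is $z\in\R^N$ with
\begin{equation}\label{eq:bench}
\supp z\subset\supp w',\qquad|\supp z|\le m,\qquad\|A(z-w')\|_q\le\eps .
\end{equation}
No condition is placed on the signs of $z$, on its sum, or on the cost of finding it. Thus no method that selects its nodes among those of the full rule can guarantee fewer than $n_q(\eps)$ nodes for this family of integrands. The benchmark is analogous to hereditary discrepancy in the guarantees for discrepancy algorithms \cite{Bansal}. An individual $w$ may admit a much sparser rule. Finding the sparsest approximation of an individual vector is NP-hard \cite{Nat}, and we make no claim about that problem.

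\section{From $\ell^p$-quasi-norm minimization to a finite algorithm}\label{sec:alg}

Fix $0<p<1$ and set
\[
\gamma=2-p,\qquad\theta=\log\gamma,\qquad c_p=\frac6p\Big(\frac{16}{\theta}\Big)^{\gamma},\qquad\tau_0=\Big(\frac{\theta}{16N}\Big)^{2/p}.
\]
Logarithms are natural, and $C_p$ denotes constants depending only on $p$. It is convenient to work with general data:
\begin{itemize}
\item a probability vector $v\in\R^N$;
\item a matrix $E$ with $N$ columns and $\rank E\le r$, $r\in\mathbb N$, whose row space contains $\one^T=(1,\dots,1)$;
\item a convex loss $\varphi\in C^2(\R^N)$.
\end{itemize}
The rows of $E$ are the moments to be preserved. The penalized objective is
\[
\Phi_\lambda(y)=\varphi(y)+\frac\lambda p\sum_{i=1}^Ny_i^p,\qquad y\ge0 .
\]

\subsection{The FOCUSS step}

Implementations of \texttt{FOCUSS} discard weights below a threshold. We model this by a floor $0<\tau\le\tau_0$. Iterates satisfy $y\ge\tau\one$, the \textit{active set} is $S(y)=\{i:y_i>\tau\}$, and an entry that reaches the floor stays there. Let
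\[
Q_y(z)=\varphi(z)+\frac\lambda2\sum_{i=1}^N\frac{z_i^2}{y_i^{\gamma}},\qquad
\mathcal L_y=\{z\in\R^N:\ Ez=Ey,\ z_i=\tau\text{ for }i\notin S(y)\}.
\]
For $\varphi(z)=\frac12\|Az-b\|_2^2$, the unconstrained minimizer of $Q_y$ is $WA^T(AWA^T+\lambda I)^{-1}b$ with $W=\diag(y^\gamma)$. This is the regularized \texttt{FOCUSS} update of \cite{Rao,MAB}. We consider two ways of keeping the weights positive.
\begin{itemize}
\item The \textit{projected step} maps $y$ to the minimizer $F(y)$ of $Q_y$ over $\{z\in\mathcal L_y:z\ge\tau\one\}$.
\item The \textit{relaxed step}, in the manner of \cite{MAB}, computes the minimizer $z$ of $Q_y$ over $\mathcal L_y$. It then moves to $y+\alpha(z-y)$, with the largest $\alpha\in(0,1]$ for which all entries are at least $\tau$.
\end{itemize}
The minimizers exist and are unique because $Q_y$ is strongly convex. When $\varphi$ is quadratic, the first step is a convex quadratic program and the second is one linear system. A relaxed step that removes no node has $\alpha=1$ and coincides with the projected step. The following descent property is classical \cite{Rao}.

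\begin{lemma}\label{lem:desc}
Both steps preserve $Ey$, and hence $\one^Ty$, and neither increases $\Phi_\lambda$.
\end{lemma}
\begin{proof}
Let $y'$ be the new point. Then $y'\in\mathcal L_y$. Also $Q_y(y')\le Q_y(y)$, because $y$ is feasible and $Q_y$ is convex. Concavity of $t\mapsto t^{p/2}$ gives
\[
\frac{(y_i')^p-y_i^p}{p}\le\frac{(y_i')^2-y_i^2}{2y_i^\gamma},
\]
so $\Phi_\lambda(y')-\Phi_\lambda(y)\le Q_y(y')-Q_y(y)\le0$.
\end{proof}

\subsection{The FOCUSS algorithm with continuation}

Let $n\ge1$ be an integer, and let $J\ge0$ be the least integer with $r+2^Jn>N$. Then $J\le1+\log_2N$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}[topsep=2pt]
\item Set $y=v+\tau\one$.
\item For $s=2^{J-1}n,\dots,2n,n$ (no values if $J=0$), set
\begin{equation}\label{eq:lambda}
\kappa=\theta s/16,\qquad\lambda=\kappa^{-\gamma},
\end{equation}
and repeat the following while $|S(y)|\ge r+s$.
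\begin{enumerate}
\item Add to each active entry an independent random number, uniform in $(0,\tau)$.
\item \textit{Projected variant:} take projected steps until $|S(y)|<r+s$.\\
\textit{Relaxed variant:} take relaxed steps until $S(y)$ shrinks.
\end{enumerate}
\item Set the inactive entries to zero and return the resulting vector $\ys$.
\end{enumerate}
We call each value of $s$ a \textit{stage} and each execution of (a)--(b) a \textit{run}. Stage $s$ begins with $|S(y)|<r+2s$. Every completed run removes a node, so there are at most $N$ runs. Consequently, the changes made to $y$ outside the steps have total $\ell^1$-norm at most
\[
N\tau+N^2\tau+N\tau\le\eta:=3N^2\tau\le1 .
\]
In particular, every vector produced by the algorithm lies in the convex set
\[
\mathcal Y=\{y\in\R^N:\ y\ge0,\ \one^Ty\le2\}.
\]

Besides the floor and the perturbations, the algorithm differs from that of \cite{MAB} in two ways. The parameter $\lambda$ follows the schedule \eqref{eq:lambda} and is not fitted to the residual. Also, in Section \ref{sec:err}, the trailing singular modes are kept in the loss instead of being discarded.

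\section{Convergence Analysis}\label{sec:conv}

We use one condition on the curvature of the loss. For $y\in\mathcal Y$ write $Y=\diag(y)$. The condition is
\begin{equation}\label{eq:H}
\log\det\big(I+\kappa^\gamma\,Y^{\gamma/2}\nabla^2\varphi(z)Y^{\gamma/2}\big)\le8\kappa
\qquad\text{for all }y,z\in\mathcal Y,\ \kappa\ge\theta n/16 .
\end{equation}
For example, it holds whenever the diagonal entries of $\nabla^2\varphi$ are at most one (Lemma \ref{lem:H}).

For a set of nodes $S$, let $E_S$ be the corresponding submatrix of $E$, and let the columns of $Z_S$ be an orthonormal basis of $\ker E_S$. For a vector $y$ that is positive on $S$ define
\[
D_S(y)=\det\big(Z_S^T\diag(y_S)^{-\gamma}Z_S\big).
\]
This does not depend on the choice of the basis.

We first describe a projected step that changes the active set from $S$ to $S'\subset S$. Split $y_S$ into $u=y_{S'}$ and $\omega=y_{S\setminus S'}$. Put $Z=Z_{S'}$, assume that it has $k\ge1$ columns, and let
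\[
c(\omega)=E_{S'}^\dagger E_{S\setminus S'}(\omega-\tau\one).
\]
Write $\varphi'(z)$, $z\in\R^{S'}$, for the value of $\varphi$ when all other entries equal $\tau$. For arbitrary $u>0$ and $\omega$, let $g(u,\omega)$ be the minimizer of
\[
\varphi'(z)+\frac\lambda2\sum_{i\in S'}\frac{z_i^2}{u_i^\gamma}
\qquad\text{over}\qquad z\in u+c(\omega)+\ker E_{S'} .
\]
With $U=\diag(u)$, it is the unique point of this affine space that satisfies
\begin{equation}\label{eq:stat}
Z^T\big(\nabla\varphi'(g)+\lambda U^{-\gamma}g\big)=0 .
\end{equation}
By the implicit function theorem, $g$ is $C^1$.

If $S(y)=S$ and $S(F(y))=S'$, then
\begin{equation}\label{eq:Fg}
F(y)_{S'}=g(u,\omega).
\end{equation}
Indeed, $EF(y)=Ey$ places $F(y)_{S'}$ in the affine space above. The bounds on $S'$ are inactive, so $F(y)_{S'}$ is a local, and therefore the global, minimizer on that space.

\begin{lemma}\label{lem:jac}
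\begin{enumerate}[label=(\roman*)]
\item If $g(u,\omega)=g(\tilde u,\omega)$ and this vector is positive, then $u=\tilde u$.
\item Assume \eqref{eq:H}, and let $\lambda=\kappa^{-\gamma}$ with $\kappa\ge\theta n/16$. If $y\in\mathcal Y$, $S(y)=S$ and $S(F(y))=S'$, then
\begin{equation}\label{eq:jac}
\det\partial_ug(u,\omega)\ \ge\ \exp(\theta k-8\kappa)\left(\frac{D_{S'}(y)}{D_{S'}(F(y))}\right)^{1/\gamma}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Call the common value $z$. Both $u$ and $\tilde u$ belong to $z-c(\omega)+\ker E_{S'}$, so $u-\tilde u\in\ker E_{S'}$. Subtracting the two instances of \eqref{eq:stat} gives
\[
\sum_{i\in S'}z_i\,(u_i-\tilde u_i)\big(u_i^{-\gamma}-\tilde u_i^{-\gamma}\big)=0 .
\]
Every term is non-positive, and it vanishes only if $u_i=\tilde u_i$.

(ii) Since $g-u-c(\omega)\in\ker E_{S'}$, the matrix $\partial_ug$ maps $\ker E_{S'}$ into itself and induces the identity on the quotient. Its determinant is therefore that of its restriction to $\ker E_{S'}$. Put $\rho_i=g_i/u_i>0$ and $H=\nabla^2\varphi'(g)$. We differentiate \eqref{eq:stat} along $\delta u=Z\xi$ and write $\delta g=Z\xi'$. This gives
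\[
Z^T(H+\lambda U^{-\gamma})Z\,\xi'=\gamma\lambda\,Z^TU^{-\gamma}\diag(\rho)Z\,\xi ,
\]
and hence
\begin{equation}\label{eq:ratio}
\det\partial_ug=\gamma^k\,\frac{\det\big(Z^TU^{-\gamma}\diag(\rho)Z\big)}{\det\big(Z^T(U^{-\gamma}+H/\lambda)Z\big)} .
\end{equation}

We estimate the denominator first. The matrix $O=U^{-\gamma/2}Z(Z^TU^{-\gamma}Z)^{-1/2}$ has orthonormal columns, and the denominator equals
\[
D_{S'}(y)\,\det\big(I+\kappa^\gamma O^TU^{\gamma/2}HU^{\gamma/2}O\big).
\]
The matrix $O^TU^{\gamma/2}HU^{\gamma/2}O$ is a compression of the positive semidefinite matrix $Y^{\gamma/2}\nabla^2\varphi(F(y))Y^{\gamma/2}$. By eigenvalue interlacing and \eqref{eq:H}, the denominator is at most $D_{S'}(y)\exp(8\kappa)$.

For the numerator, let $Z_B$ consist of the rows of $Z$ indexed by a $k$-element set $B\subset S'$. By the Cauchy--Binet formula the numbers
\[
\pi_B=\frac{(\det Z_B)^2\prod_{i\in B}u_i^{-\gamma}}{D_{S'}(y)}
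\]
sum to one. With $\rho_B=\prod_{i\in B}\rho_i$, the same formula gives
\[
\frac{\det\big(Z^TU^{-\gamma}\diag(\rho)Z\big)}{D_{S'}(y)}=\sum_B\pi_B\,\rho_B,
\qquad
\frac{D_{S'}(F(y))}{D_{S'}(y)}=\sum_B\pi_B\,\rho_B^{-\gamma}.
\]
Since $t\mapsto t^{-\gamma}$ is convex on $(0,\infty)$, Jensen's inequality yields
\[
\sum_B\pi_B\rho_B\ge\Big(\sum_B\pi_B\rho_B^{-\gamma}\Big)^{-1/\gamma}.
\]
Inserting both estimates in \eqref{eq:ratio} and using $\gamma^k=\exp(\theta k)$, we get \eqref{eq:jac}.
\end{proof}

The lemma says that, on a fixed active set, each step expands the measure $D_S(y)^{1/\gamma}\,\mathrm{d}y$ by at least the factor $\exp(\theta k-8\kappa)$. This holds at every point, however long the step is. The available volume is finite, so few trajectories can keep many nodes for long.

\begin{lemma}\label{lem:run}
Assume \eqref{eq:H}. Consider a run of stage $s$ that starts with $K_0$ active nodes, and condition on everything before it. Let $y^0$ be the perturbed vector and $y^t=F(y^{t-1})$. Then, for every $T\ge1$,
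\begin{equation}\label{eq:run}
\mathbb P\big(|S(y^T)|\ge r+s\big)\le\Big(\frac{4(T+1)}{\tau^2}\Big)^{K_0}\exp(-\theta sT/2).
\end{equation}
\end{lemma}
\begin{proof}
Let $S_0=S(y^0)$, which is not random. The vector $y^0_{S_0}$ is uniform on a cube of volume $\tau^{K_0}$. Fix a chain $S_0\supset S_1\supset\dots\supset S_T$ with $|S_T|\ge r+s$. A chain is determined by the times at which the nodes leave, so there are at most $(T+1)^{K_0}$ of them.

Let $\mathcal A$ be the set of points of the cube for which $S(y^t)=S_t$ for all $t\le T$. It is a Borel set, because $F$ is continuous on the vectors with a given active set. It suffices to prove that
\begin{equation}\label{eq:volA}
\vol(\mathcal A)\le(4/\tau)^{K_0}\exp(-\theta sT/2).
\end{equation}

A step forgets the values of the nodes that it removes, so we keep a record of them. Let $g_t$ be the map $g$ of the pair $(S_{t-1},S_t)$, and define $\Psi_t:(0,\infty)^{S_0}\to\R^{S_0}$ by
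\[
\Psi_t(\zeta)_{S_t}=g_t\big(\zeta_{S_t},\zeta_{S_{t-1}\setminus S_t}\big),\qquad
\Psi_t(\zeta)_i=\zeta_i\quad\text{for }i\notin S_t .
\]
By \eqref{eq:Fg} and induction, on $\mathcal A$ the composition $\Psi_t\circ\dots\circ\Psi_1$ has entries $y_i^t$ for $i\in S_t$. Each other entry is the last value that the node had while it was active. All entries lie in $(\tau,2]$. Therefore $\Psi=\Psi_T\circ\dots\circ\Psi_1$ is $C^1$ on a neighbourhood of $\mathcal A$ and maps $\mathcal A$ into $[0,2]^{S_0}$. It is injective on $\mathcal A$ by Lemma \ref{lem:jac}(i).

The Jacobian matrix of $\Psi_t$ is block triangular, with determinant $\det\partial_ug_t$. Put $k_t=\dim\ker E_{S_t}$, so that $k_t\ge|S_t|-r\ge s$. Since $8\kappa=\theta s/2$, Lemma \ref{lem:jac}(ii) gives on $\mathcal A$
\begin{equation}\label{eq:prod}
\det\Psi'\ \ge\ \exp(\theta sT/2)\left(\prod_{t=1}^T\frac{D_{S_t}(y^{t-1})}{D_{S_t}(y^t)}\right)^{1/\gamma}.
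\end{equation}

The product telescopes, up to the changes of active set. The entries of $y^t$ on $S_t$ lie in $(\tau,2]$, so
\[
D_{S_1}(y^0)\ge2^{-\gamma k_1},\qquad D_{S_T}(y^T)\le\tau^{-\gamma k_T}.
\]
Extension by zero embeds $\ker E_{S_{t+1}}$ in $\ker E_{S_t}$. We complete an orthonormal basis of the first space to one of the second. Fischer's determinant inequality then gives
\[
D_{S_t}(y^t)\le D_{S_{t+1}}(y^t)\,\tau^{-\gamma(k_t-k_{t+1})},\qquad1\le t<T .
\]
Hence the product in \eqref{eq:prod} is at least $(\tau/2)^{\gamma k_1}\ge(\tau/2)^{\gamma K_0}$. By the change of variables formula,
\[
2^{K_0}\ge\vol(\Psi(\mathcal A))=\int_{\mathcal A}\det\Psi'\ge\vol(\mathcal A)\exp(\theta sT/2)(\tau/2)^{K_0},
\]
which is \eqref{eq:volA}.
\end{proof}

We can now prove the global result.

\begin{theorem}\label{thm:main}
Let $0<\tau\le\tau_0$, $\eta=3N^2\tau$ and $G=\max_{\mathcal Y}\|\nabla\varphi\|_\infty$.
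\begin{enumerate}[label=(\roman*)]
\item Whenever either variant of Algorithm 1 stops, $\ys\ge0$ has fewer than $r+n$ non-zero entries. Moreover, $E\ys=E(v+d)$ for some $d$ with $\|d\|_1\le\eta$, and
\begin{equation}\label{eq:loss}
\varphi(\ys)\le\varphi(v)+\frac{c_p}{n}\Big(1+\frac rn\Big)^{1-p}+\eta G .
\end{equation}
\item If \eqref{eq:H} holds, both variants stop almost surely. With probability at least $1-N\tau$, the number of steps is at most
\begin{equation}\label{eq:steps}
\frac{21}{\theta}\Big(J+\frac rn\Big)\log\frac1\tau\quad\text{(projected)},\qquad
\frac{42}{\theta}\,(N+rJ)\log\frac1\tau\quad\text{(relaxed)}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The bound on the support is the stopping rule. Let $d$ be the sum of the changes made outside the steps. Then $\|d\|_1\le\eta$, and $E\ys=E(v+d)$ by Lemma \ref{lem:desc}. Together these changes increase $\varphi$ by at most $\eta G$.

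It remains to bound the increase of $\varphi$ during the steps. Let stage $s$ begin at $y$, with active set $S$. Only the entries in $S$ move during the stage. The perturbations increase $\sum_iy_i^p$ by at most $N^2\tau^p\le1$ in total. By Lemma \ref{lem:desc}, the steps of the stage therefore increase $\varphi$ by at most
\[
\frac\lambda p\Big(\sum_{i\in S}y_i^p+1\Big).
\]
By H\"older's inequality, $\sum_{i\in S}y_i^p\le2^p(r+2s)^{1-p}\le2(r+s)^{1-p}$. In view of \eqref{eq:lambda}, the increase is at most
\[
\frac3p\Big(\frac{16}{\theta s}\Big)^\gamma(r+s)^{1-p}=\frac{c_p}{2s}\Big(1+\frac rs\Big)^{1-p}.
\]
Summing over $s=n,2n,\dots$ gives \eqref{eq:loss}.

(ii) If a projected run lasts more than $T$ steps, the event in \eqref{eq:run} occurs. The same is true of a relaxed run, because its first $T$ steps then remove no node and so are projected steps. Letting $T\to\infty$ proves termination.

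Now take $T=\lceil10K_0\log(1/\tau)/(\theta s)\rceil$. Since $N/\theta\le\tau^{-1/2}/16$ and $\tau\le1/9$, we have
\[
4(T+1)\le48N\theta^{-1}\log(1/\tau)\le3\tau^{-3/2}\le\tau^{-2}.
\]
The right-hand side of \eqref{eq:run} is thus at most $\tau^{-4K_0}\tau^{5K_0}\le\tau$. There are at most $N$ runs, and $K_0<r+2s$ in stage $s$. Hence, with probability at least $1-N\tau$, every run of every stage $s$ has length at most
\[
(21+10r/s)\,\theta^{-1}\log(1/\tau).
\]
Stage $s$ has at most one projected run, or at most $s$ relaxed runs. Summing over the stages, with $\sum1/s\le2/n$ and $\sum s\le2N$, gives \eqref{eq:steps}.
\end{proof}

The case $\varphi=0$ is \texttt{FOCUSS} with equality constraints, and \eqref{eq:H} is then trivial. Taking $n=r$ and $\tau$ inverse polynomial in $N$, we find that $O(\log^2N)$ projected steps reduce the support below $2r$, for every $E$ and every $v$. With $n=1$ the support is reduced to at most $r$, in $O((r+\log N)\log N)$ steps.

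\section{Error Analysis}\label{sec:err}

We now choose $v$, $E$ and $\varphi$ so as to solve \eqref{eq:goal}. The first lemma is used to verify \eqref{eq:H}.

\begin{lemma}\label{lem:H}
Let $0\preceq H\preceq H_1+H_2$, with $H_1$ and $H_2$ positive semidefinite. Suppose that $\rank H_1\le\ell$ for some $\ell\ge1$, and that $(H_1)_{ii}\le\Lambda$ and $(H_2)_{ii}\le1$ for all $i$. Then, for $y\in\mathcal Y$ and $\kappa>0$,
\[
\log\det\big(I+\kappa^\gamma Y^{\gamma/2}HY^{\gamma/2}\big)\le\ell\log\Big(1+\frac{4\Lambda\kappa^\gamma}{\ell}\Big)+4\kappa .
\]
\end{lemma}
\begin{proof}
Put $X_j=\kappa^\gamma Y^{\gamma/2}H_jY^{\gamma/2}$. The determinant is at most
\[
\det(I+X_1+X_2)\le\det(I+X_1)\det(I+X_2).
\]
The matrix $X_1$ has rank at most $\ell$ and trace at most $\Lambda\kappa^\gamma\sum_iy_i^\gamma\le4\Lambda\kappa^\gamma$. The inequality of arithmetic and geometric means gives the first term. For $X_2$ we use Hadamard's inequality and $1+t^\gamma\le(1+t)^\gamma$:
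\[
\log\det(I+X_2)\le\sum_i\log\big(1+(\kappa y_i)^\gamma\big)\le\gamma\kappa\sum_iy_i\le4\kappa.\qedhere
\]
\end{proof}

The second lemma shows that a small compression number forces the columns of $A$ to lie near a subspace of small dimension. It relies on restricted invertibility, which was used in a similar way for hereditary discrepancy in \cite{NTZ}. We need the following case of the theorem of Spielman and Srivastava \cite{SS}: if $z_1,\dots,z_k\in\R^l$ satisfy $\sum_iz_iz_i^T=I$, then there is a set $\mathcal I$ of $\lfloor l/4\rfloor$ indices such that
\begin{equation}\label{eq:SS}
\Big\|\sum_{i\in\mathcal I}h_iz_i\Big\|_2^2\ge\frac{l}{4k}\|h\|_2^2\qquad\text{for all }h\in\R^{\mathcal I}.
\end{equation}

\begin{lemma}\label{lem:width}
If $m\ge n_2(\eps)$ is an integer, there is a subspace $V\subset\R^M$ with $\dim V<16m$ such that $\dist(a_i,V)\le8\sqrt m\,\eps$ for all $i$.
\end{lemma}
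\begin{proof}
If $\rank A<16m$, take the range of $A$. Otherwise choose a set $S$ of $16m$ columns that maximizes the determinant of the Gram matrix $\Gamma=A_S^TA_S$. For $i\in S$, let $V_i$ be the span of the other columns in $S$, and let $\delta_i=\dist(a_i,V_i)>0$. By maximality, every column of $A$ is within $\delta_i$ of $V_i$. It suffices to show that $\delta=\min_i\delta_i\le8\sqrt m\,\eps$.

Since $(\Gamma^{-1})_{ii}=\delta_i^{-2}$, the trace of $\Gamma^{-1}$ is at most $16m/\delta^2$. Hence at least $8m$ eigenvalues of $\Gamma$ are at least $\delta^2/2$. It follows that $\Gamma\succeq\frac{\delta^2}2L^TL$ for a matrix $L\in\R^{8m\times16m}$ with orthonormal rows. Applying \eqref{eq:SS} to the columns of $L$, we find $\mathcal I\subset S$ with $|\mathcal I|=2m$ such that
\[
\|Ah\|_2^2\ge\frac{\delta^2}{16}\|h\|_2^2\qquad\text{whenever }\supp h\subset\mathcal I .
\]
Let $w'$ be uniform on $\mathcal I$ and let $z$ satisfy \eqref{eq:bench}. At least $m$ entries of $w'-z$ equal $1/(2m)$, so $\|w'-z\|_2^2\ge1/(4m)$. Therefore $\eps^2\ge\delta^2/(64m)$.
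\end{proof}

\subsection{The Euclidean error}

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $A\diag(w)^{1/2}$, continued by zeros. Given $\eps>0$, let $n\ge2$ be the least integer such that
\begin{equation}\label{eq:n}
\frac{9c_p}{n}\sum_{j>n-2}\sigma_j^2\le\eps^2 .
\end{equation}
If $N<2n$ we keep the full rule. Otherwise, let $P$ be the orthogonal projector onto the first $n-2$ left singular vectors (onto $\R^M$ if $n-2>M$). Let $B=(I-P)A$, with columns $b_i$, and put $t=\eps\sqrt n/(3\sqrt{c_p})$. By \eqref{eq:n},
\[
\sum_iw_i\|b_i\|_2^2=\sum_{j>n-2}\sigma_j^2\le t^2 .
\]
We scale the nodes according to the size of $b_i$:
\[
\nu=\sum_iw_i\Big(1+\frac{\|b_i\|_2^2}{t^2}\Big)\in[1,2],\qquad
C=\frac1\nu\diag\Big(1+\frac{\|b_i\|_2^2}{t^2}\Big).
\]
Algorithm 1 is then run with $r=n$ and
\begin{gather*}
v=Cw,\qquad
E=\begin{pmatrix}PAC^{-1}\\ \one^TC^{-1}\\ \one^T\end{pmatrix},\qquad
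\varphi(y)=\frac{\|BC^{-1}(y-v)\|_2^2}{2t^2},\\
\tau=\min\Big\{\tau_0,\ \frac{t}{24N^3\max(t,\bar a_2)}\Big\}.
\end{gather*}
The sparse rule $\ws$ is $C^{-1}\ys$, divided by the sum of its entries.

\begin{theorem}\label{thm:two}
Let $A$, $w$ and $\eps>0$ be arbitrary. Almost surely, $\ws$ is a probability vector with fewer than $2n$ non-zero entries, and $\|A(\ws-w)\|_2\le\eps$. Moreover,
\begin{equation}\label{eq:opt}
n\le\lceil576\,c_p\,n_2(\eps)\rceil .
\end{equation}
With probability at least $1-1/N$, the algorithm takes at most
\[
C_p\log N\,\log\big(N(1+\bar a_2/\eps)\big)\ \text{ projected steps},
\]
or at most $C_pN\log\big(N(1+\bar a_2/\eps)\big)$ relaxed steps.
\end{theorem}
\begin{proof}
For \eqref{eq:opt}, put $m=n_2(\eps)$. The sum $\sum_{j>R}\sigma_j^2$ is the minimum of $\sum_iw_i\dist(a_i,V)^2$ over subspaces of dimension at most $R$. By Lemma \ref{lem:width} it is at most $64m\eps^2$ for all $R\ge16m$. Thus the integer $\lceil576c_pm\rceil$, which exceeds $16m+2$, satisfies \eqref{eq:n}.

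For the other claims we may assume $N\ge2n$. The vector $v$ is a probability vector, $\rank E\le n$, and the diagonal entries of $C^{-1}$ are at most $2$. The $i$-th column of $BC^{-1}$ has norm
\[
\frac{\nu\|b_i\|_2}{1+\|b_i\|_2^2/t^2}\le\frac{\nu t}2\le t .
\]
Hence the diagonal entries of $\nabla^2\varphi$ are at most one, and \eqref{eq:H} follows from Lemma \ref{lem:H} with $H_1=0$. Since $\|y-v\|_1\le3$ on $\mathcal Y$, we also have $G\le3$. The choice of $\tau$ gives $\eta\le1/(8N)$ and $\eta\bar a_2\le t/(8N)$.

Put $z=C^{-1}\ys$. By Theorem \ref{thm:main}(i), $z$ has fewer than $2n$ non-zero entries, and
\begin{gather*}
\|B(z-w)\|_2^2=2t^2\varphi(\ys)\le2t^2\Big(\frac{2c_p}n+3\eta\Big)\le\frac{(4c_p+1)t^2}{n},\\
\|PA(z-w)\|_2=\|PAC^{-1}d\|_2\le2\eta\bar a_2,\qquad
\|\ws-z\|_1=|\one^Tz-1|\le2\eta .
\end{gather*}
Consequently,
\[
\|A(\ws-w)\|_2\le\frac{\sqrt{4c_p+1}\;t}{\sqrt n}+4\eta\bar a_2\le\frac{3\sqrt{c_p}\;t}{\sqrt n}=\eps .
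\]
The step counts follow from \eqref{eq:steps}. Indeed, $r=n$, $nJ\le2^Jn\le2N$, $N\tau\le1/N$ and $\log(1/\tau)\le C_p\log(N(1+\bar a_2/\eps))$.
\end{proof}

We compare this with the estimate of \cite{MAB}, whose truncation term is $(\|w\|_2+\|\ws\|_2)(\sum_{j>R}s_j^2)^{1/2}$. Here $s_j$ are the singular values of $A$. For equal full weights $s_j=\sqrt N\sigma_j$. For a rule with $O(R)$ nodes, that term is then at least of order $(\frac NR\sum_{j>R}\sigma_j^2)^{1/2}$. Condition \eqref{eq:n} improves this by a factor of order $\sqrt N$, so the bound does not deteriorate when the full rule is refined. For instance, if $\sigma_j\lesssim j^{-\alpha}$ with $\alpha>1/2$, then $O(\eps^{-1/\alpha})$ nodes are returned. That rules of this quality exist is the result of \cite{NSU}. Theorem \ref{thm:two} shows that $\ell^p$-reweighting finds them, and \eqref{eq:opt} shows that the size is optimal for each family separately.

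\subsection{The maximum error}

Given $\eps>0$ and an integer $m\ge1$, put
\[
\beta=\frac{4\log(2M)}{\eps},\qquad
\alpha=\frac1{64m\eps^2\beta^2},\qquad
n=\Big\lceil2048\,c_p\,m\log\big(2M(3+\bar a_\infty/\eps)\big)\Big\rceil .
\]
We run Algorithm 1 with $v=w$, $E=\one^T$, $r=1$, $\tau=\min\{\tau_0,\eps/(12N^2\bar a_\infty)\}$ and the smoothed maximum
\[
\varphi(y)=\alpha\log\sum_{j=1}^M2\cosh\big(\beta\,(A(y-w))_j\big).
\]
The sparse rule is $\ws=\ys/\one^T\ys$.

\begin{theorem}\label{thm:inf}
Let $A$, $w$ and $\eps>0$ be arbitrary. Whenever the algorithm stops, $\ws$ is a probability vector with at most $n$ non-zero entries, and $\|A(\ws-w)\|_\infty\le\eps$. If $m\ge n_\infty(\eps)$, it stops almost surely, and with probability at least $1-1/N$ it takes at most
\[
C_p\log N\,\log\big(N(1+\bar a_\infty/\eps)\big)\ \text{ projected steps}.
\]
\end{theorem}
\begin{proof}
We have
\[
\varphi(w)=\alpha\log(2M),\qquad\varphi(y)\ge\alpha\beta\|A(y-w)\|_\infty,\qquad G\le\alpha\beta\bar a_\infty .
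\]
Dividing \eqref{eq:loss} by $\alpha\beta$ gives
\[
\|A(\ys-w)\|_\infty\le\frac\eps4+\frac{512\,c_p\,m\,\eps\log(2M)}{n}+\eta\bar a_\infty\le\frac\eps2+\eta\bar a_\infty .
\]
The normalization changes $\ys$ by at most $\eta$ in the $\ell^1$-norm, and $2\eta\bar a_\infty\le\eps/2$. This proves the first claim.

Now let $m\ge n_\infty(\eps)$. By Theorem \ref{thm:main}(ii), it remains to verify \eqref{eq:H}. Fix $z\in\mathcal Y$, and let $\pi\in\R^M$ be the probability vector proportional to $\cosh(\beta(A(z-w))_j)$. Differentiating twice gives
\[
\nabla^2\varphi(z)\preceq\alpha\beta^2A^T\diag(\pi)A=\frac{\tilde A^T\tilde A}{64m\eps^2},\qquad\tilde A=\diag(\pi)^{1/2}A .
\]
Since $\|\tilde Ah\|_2\le\|Ah\|_\infty$ for all $h$, the Euclidean compression number of $\tilde A$ is at most $m$. Apply Lemma \ref{lem:width} to $\tilde A$, and let $\Pi$ be the orthogonal projector onto the resulting subspace. Then Lemma \ref{lem:H} applies with
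\[
H_1=\frac{\tilde A^T\Pi\tilde A}{64m\eps^2},\qquad
H_2=\frac{\tilde A^T(I-\Pi)\tilde A}{64m\eps^2},\qquad
\ell=16m,\qquad\Lambda=\frac{\bar a_\infty^2}{64m\eps^2}.
\]
Let $\kappa\ge\theta n/16$ and write $\kappa=\ell u$. Since $\theta c_p\ge1$, the choice of $n$ gives $u\ge\log(3+\bar a_\infty/\eps)\ge1$. Using $\kappa^\gamma\le\kappa^2$, we obtain
\[
\log\Big(1+\frac{4\Lambda\kappa^\gamma}{\ell}\Big)\le\log\Big(1+\frac{u^2\bar a_\infty^2}{\eps^2}\Big)
\le2\log u+2\log\Big(1+\frac{\bar a_\infty}\eps\Big)\le4u .
\]
The bound of Lemma \ref{lem:H} is therefore at most $4\ell u+4\kappa=8\kappa$, as required.
\end{proof}

The subspace in this proof depends on $z$ and is never computed. The number $n_\infty(\eps)$ need not be known either. One tries $m=1,2,4,\dots$ and abandons an attempt when it exceeds the bound \eqref{eq:steps}. Any attempt that stops meets the tolerance. With probability at least $1-1/N$, one with $m<2n_\infty(\eps)$ does stop. At the cost of another factor $O(\log N)$ in the number of steps, we obtain a rule with at most
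\[
C_p\,n_\infty(\eps)\log\big(2M(3+\bar a_\infty/\eps)\big)
\]
nodes. The size of the training set enters only through its logarithm. One can therefore take $\Delta\le\eps/L_f$ in \eqref{eq:lip} and obtain the error $3\eps$ on the whole parameter domain.

\section{Examples}

We give two examples that can be solved exactly.

\subsection{Comparison with $\ell^1$-norm minimization}

Let $0<\eps<1$, $M=N$, $A=\one\one^T+\eps I$ and $w=\one/N$. Given a probability vector $w'$, let $e_j$ be the unit vector at its largest entry. Then
\[
\|A(e_j-w')\|_2^2=\eps^2\big(1-2w'_j+\|w'\|_2^2\big)\le\eps^2 .
\]
Thus $n_2(\eps)=n_\infty(\eps)=1$. Theorem \ref{thm:two} yields a rule with at most $C_p$ nodes, and this rule also has maximum error at most $\eps$.

The linear program of \cite{PY} minimizes $\one^Ty$ subject to $y\ge0$ and $\|A(y-w)\|_\infty\le\eps$. Its constraints include
\[
\one^Ty+\eps y_j\ge1+\eps/N-\eps,\qquad j=1,\dots,N .
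\]
Averaging over $j$ gives
\[
\one^Ty\ge\vartheta:=1-\frac{\eps}{1+\eps/N}>0 .
\]
Equality forces all these constraints to be active, and so all the $y_j$ to be equal. The vector $y=\vartheta w$ is feasible, since $A(y-w)=-\eps\one$. It is therefore the unique minimizer, and it keeps all $N$ nodes. Adding the constraint $|\one^Ty-1|\le\eps$ changes nothing. Hence no analogue of Theorem \ref{thm:two} or Theorem \ref{thm:inf} holds for this linear program.

\subsection{The role of the perturbation}

Take $\varphi=0$, $E=\one^T$, $r=n=1$ and $v=\one/N$. As long as no entry reaches the floor, a step replaces $y$ by a multiple of $(y_i^\gamma)_i$. Without the perturbation, the starting vector is a fixed point with $N$ nodes.

With the perturbation, $\max_{i,j}\log(y_i/y_j)$ starts below $N\tau$ and is multiplied by $\gamma$ at each step. While this quantity is at most one, all entries are at least $1/(3N)>\tau$. The first node is therefore removed only after more than
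\[
\frac1\theta\log\frac1{N\tau}\ge\frac1{2\theta}\log\frac1\tau
\]
steps. So the factor $\theta^{-1}\log(1/\tau)$ in \eqref{eq:steps} is necessary. For $r\le n$, the bound for the projected variant is sharp in the worst case up to the number $J$ of stages.

\section{Conclusions}

We proved that $\ell^p$-quasi-norm minimization by \texttt{FOCUSS}, with continuation and small random perturbations, has a global guarantee on every set of data. The method 1) meets the tolerance with positive weights of the correct sum, 2) uses a number of nodes within a constant factor of the compression number of the family for the Euclidean error, and within a logarithmic factor for the maximum error, and 3) needs only polylogarithmically many reweightings.

The results have some limits. They assume that each step is computed exactly, and the constants have not been optimized. The polylogarithmic count refers to projected steps, which are convex programs. For relaxed steps, which are linear systems when the loss is quadratic, our bound is nearly linear in $N$. We do not know whether the logarithmic factor in the number of nodes in Theorem \ref{thm:inf} can be removed, or whether a single perturbation at the start is enough.

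\end{document}
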